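\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}

\begin{center}
{\bf\large A short proof of asymptotic normality of the\\
estimating function estimator for ARCH models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\renewcommand{\abstractname}{{}}
\begin{abstract}
\noindent{\bf Abstract.} This note gives a short proof that the
closed-form estimating function (EF) estimator of an ARCH($p$) model
has the same normal limit as the quasi-maximum likelihood estimator.
The estimated weights are written as a power series in the error of the
initial estimator. Every coefficient in the resulting series for the
estimating function is a martingale sum, so one variance computation
controls the whole effect of estimating the weights. There is no Taylor
remainder to bound, and no rate of convergence is needed for the initial
estimator. The main theorem of Chandra (2008) follows, with its
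hypothesis of $\sqrt n$-consistency weakened to consistency.
\end{abstract}

\noindent\textbf{1. Introduction}\\

\noindent The autoregressive conditional heteroskedasticity (ARCH)
model of Engle (1982) is usually fitted by quasi-maximum likelihood
(QML), for which see Weiss (1986) and Francq and Zako\"{\i}an (2004).
Because the squared observations form a linear autoregression,
numerical optimization can be avoided. One first computes the least
squares (LS) estimator, and then repeats the regression with weights
given by the inverse squares of the fitted conditional variances. Bose
and Mukherjee (2003) showed that this two-stage estimator has the QML
limit law. Chandra (2008) derived the same estimator from the optimal
estimating functions (EF) of Godambe (1985), and the limit law is
Theorem~1 of that paper. A textbook treatment is in Francq and
Zako\"{\i}an (2010, Section~6.2). Variants and extensions are due to
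Horv\'ath and Liese (2004), Fryzlewicz et al.\ (2008), Aknouche (2012),
Aknouche and Francq (2023) and Armillotta (2023).

The difficulty in the theorem is that the weights depend on the whole
sample, so the weighted errors are not martingale differences. The
usual remedy is a finite Taylor expansion of the weights. Its remainder
still depends on the whole sample, and is handled by a further argument
together with a rate of convergence for the initial estimator. That
rate is either assumed or obtained from a second central limit theorem,
which for LS uses eighth moments.

Our aim is to remove both the remainder and the rate. After
normalization, the weights are $(1-d^TZ_t)^{-2}$, where $d$ is the
error of the initial estimator and $Z_t$ is bounded and predictable. If
the series for $(1-x)^{-2}$ is not truncated, then $d$ comes out of
every sum over $t$, and only martingale sums are left. The boundedness
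of $Z_t$ is standard in the ARCH literature. The idea of controlling a
random function through the second moments of its series coefficients
is also known: Andrews (1991) used it to avoid chaining for empirical
processes. What this note contributes is the resulting proof of the
ARCH theorem.

Section~2 describes the model, states the result and compares the
argument with earlier ones. Section~3 contains the proofs.\\

\noindent\textbf{2. Estimating function estimator and asymptotic
normality}\\

\noindent Let $\{X_t\}$ be a strictly stationary and ergodic process
satisfying
\begin{equation}
X_t=\sigma_t(\theta_0)\varepsilon_t,\qquad
\sigma_t^2(\theta)=\theta^TY_{t-1},\qquad
Y_{t-1}=(1,X_{t-1}^2,\ldots,X_{t-p}^2)^T, \label{model}
\end{equation}
where $\theta_0=(\omega_0,\alpha_{01},\ldots,\alpha_{0p})^T$. The
innovations $\varepsilon_t$ are independent and identically distributed
with mean $0$ and variance $1$, and $\varepsilon_t$ is independent of
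$\mathcal F_{t-1}=\sigma\{X_s:s<t\}$.

Given $X_{1-p},\ldots,X_n$, the weighted regression estimator with
weights computed at $\theta$ is
\begin{equation}
T_n(\theta)=
\biggl(\sum_{t=1}^n\frac{Y_{t-1}Y_{t-1}^T}{\sigma_t^4(\theta)}\biggr)^{-1}
\sum_{t=1}^n\frac{Y_{t-1}X_t^2}{\sigma_t^4(\theta)}. \label{T}
\end{equation}
The LS and EF estimators are
\[
\hat\theta_n^{(LS)}=T_n\bigl((1,0,\ldots,0)^T\bigr),\qquad
\hat\theta_n^{(EF)}=T_n\bigl(\hat\theta_n^{(LS)}\bigr).
\]
An expression may be given an arbitrary value on the event where it is
undefined. The proofs show that these events have probability tending
to zero.\\

\noindent\textbf{Assumption 1}
\begin{itemize}
\item[(i)] Every coordinate of $\theta_0$ is positive.
\item[(ii)] $0<\tau^2<\infty$, where $\tau^2=Var(\varepsilon_t^2)$.
\end{itemize}

Write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius
norm of a matrix, and put
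\[
Z_t=\frac{Y_{t-1}}{\sigma_t^2(\theta_0)},\qquad
\Gamma(\theta_0)=E(Z_tZ_t^T),\qquad
K=\frac1{\min\{\omega_0,\alpha_{01},\ldots,\alpha_{0p}\}}.
\]
We record two familiar facts and then state the main result.\\

\noindent\textbf{Lemma 1.} {\it Under model (\ref{model}) and
Assumption 1, $|Z_t|\le K$ and $\Gamma(\theta_0)$ is positive
definite.}\\

\noindent\textbf{Theorem 1.} {\it Under model (\ref{model}) and
Assumption 1, let $\tilde\theta_n$ be any random vectors converging to
$\theta_0$ in probability. Then
\begin{equation}
\sqrt n\,\bigl(T_n(\tilde\theta_n)-\theta_0\bigr)
\stackrel{d}{\longrightarrow}
\mathcal N\bigl(0,Var(\varepsilon_t^2)\,\Gamma^{-1}(\theta_0)\bigr).
\label{clt}
\end{equation}
In particular, $\sqrt n(\hat\theta_n^{(EF)}-\theta_0)$ has this limit
whenever $\hat\theta_n^{(LS)}$ is consistent.}\\

\noindent\textbf{Remark 1.} This contains Theorem~1 of Chandra (2008).
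That theorem concerns the same stationary ergodic model. It is stated
under the standing hypothesis
$\sqrt n(\hat\theta_n^{(LS)}-\theta_0)=O_p(1)$, made directly after
equation (8) there, which implies consistency. Chandra's
Assumption~2(i) places $\theta_0$ in the interior of a set
$\Theta\subset(0,\infty)\times[0,\infty)^p$, which gives our (i).
Assumptions~2(iii) and 2(iv) say that $\varepsilon_t^2$ is
non-degenerate and $E\varepsilon_t^4<\infty$, which gives our (ii). The
Lyapunov exponent condition 2(ii) is not needed once stationarity and
ergodicity are given, and the finiteness of $\Gamma(\theta_0)$ in 2(v)
follows from Lemma~1. Since $\tilde\theta_n$ is arbitrary, it does not
matter whether the LS estimator is constrained to $\Theta$.\\

\noindent\textbf{Remark 2.} Let $d=\theta_0-\tilde\theta_n$. Chandra
(2008) expands the weights to first order. This leaves $\sqrt n\,d$
multiplied by an average evaluated at a random intermediate point, and
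the convergence of that average calls for uniformity in the parameter.
Expanding a second time (the route of Francq and Zako\"{\i}an (2010),
described here from memory) leaves a linear term and a remainder of
order $\sqrt n\,|d|^2$, which are estimated separately. Both routes
need a rate for $d$, as does the general theorem of Armillotta (2023,
Theorem~2 and condition~B4). Below, these steps are replaced by the
single inequality (\ref{key}), whose right side does not involve $n$.\\

Since consistency is enough, the hypothesis on the initial estimator
can be checked by the ergodic theorem alone. The central limit theorem
for LS and its eighth moment condition (Lemma~1 and Assumption~1 of
Chandra (2008)) are no longer required.\\

\noindent\textbf{Corollary 1.} {\it Under model (\ref{model}) and
Assumption 1, the limit (\ref{clt}) holds in each of the following
cases:
\begin{itemize}
\item[(a)] $\tilde\theta_n=\hat\theta_n^{(LS)}$ and $EX_t^4<\infty$;
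\item[(b)] $\tilde\theta_n=T_n(\theta_*)$ for a fixed vector $\theta_*$
with positive coordinates.
\end{itemize}}

\noindent No novelty is claimed for these two statements. Compare
Francq and Zako\"{\i}an (2010, Section~6.2) for (a) and Aknouche (2012)
for (b).\\

\noindent\textbf{3. Proofs}\\

\noindent We use the ergodic theorem and the following central limit
theorem of Billingsley (1961), put in vector form by the
Cram\'er--Wold device. If $\{\xi_t\}$ is a stationary ergodic sequence
of square integrable martingale differences, then
$n^{-1/2}\sum_{t=1}^n\xi_t\stackrel{d}{\to}
\mathcal N(0,E\xi_1\xi_1^T)$.\\

\noindent{\sc Proof of Lemma 1.} The coordinates of $Z_t$ are
nonnegative and $\theta_0^TZ_t=1$. Their sum is therefore at most $K$,
and so is $|Z_t|$.

If $c^T\Gamma(\theta_0)c=0$ for some $c\ne0$, then
$c_0+\sum_{j=1}^pc_jX_{t-j}^2=0$ almost surely, and $c_j\neq0$ for some
$j\ge1$. Take the least such $j$. Then $X_{t-j}^2$, and hence
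$\varepsilon_{t-j}^2$, is almost surely equal to an
$\mathcal F_{t-j-1}$-measurable variable. Being also independent of
$\mathcal F_{t-j-1}$, the variable $\varepsilon_{t-j}^2$ is constant.
This contradicts $\tau^2>0$. \hfill$\square$\\

\noindent{\sc Proof of Theorem 1.} Put
\[
u_t=\varepsilon_t^2-1,\qquad d=\theta_0-\tilde\theta_n,\qquad
w_t=(1-d^TZ_t)^{-2}.
\]
Since $\theta_0^TZ_t=1$, we have
$\sigma_t^4(\theta_0)/\sigma_t^4(\tilde\theta_n)=w_t$ and
$X_t^2/\sigma_t^2(\theta_0)=Z_t^T\theta_0+u_t$. Thus (\ref{T}) reads
\[
\sqrt n\,\bigl(T_n(\tilde\theta_n)-\theta_0\bigr)=G_n^{-1}S_n,\qquad
G_n=\frac1n\sum_{t=1}^nw_tZ_tZ_t^T,\qquad
S_n=\frac1{\sqrt n}\sum_{t=1}^nw_tu_tZ_t .
\]
From $|d^TZ_t|\le K|d|=o_p(1)$ we get $\max_{t\le n}|w_t-1|=o_p(1)$. As
$Z_t$ is bounded, the ergodic theorem gives $G_n\to\Gamma(\theta_0)$ in
probability. In particular, $G_n$ is defined and invertible with
probability tending to one.

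For $k\ge0$, let $Z_t^{\otimes k}$ be the $k$th Kronecker power of
$Z_t$, with $Z_t^{\otimes0}=1$, so that $|Z_t^{\otimes k}|=|Z_t|^k$ and
$(d^TZ_t)^k=(Z_t^{\otimes k})^Td^{\otimes k}$. When $K|d|<1$, the
series $(1-x)^{-2}=\sum_{k\ge0}(k+1)x^k$ gives
\[
S_n=\sum_{k\ge0}(k+1)M_{n,k}\,d^{\otimes k},\qquad
M_{n,k}=\frac1{\sqrt n}\sum_{t=1}^nu_tZ_t(Z_t^{\otimes k})^T .
\]
The matrices $M_{n,k}$ do not involve $d$. Their summands are
martingale differences, because $Z_t$ is $\mathcal F_{t-1}$-measurable
while $u_t$ is centred and independent of $\mathcal F_{t-1}$. By
orthogonality, $E|M_{n,k}|^2=\tau^2E|Z_1|^{2k+2}\le\tau^2K^{2k+2}$.
Hence, for $0<\delta<1/K$,
\begin{equation}
E\bigl[\,|S_n-M_{n,0}|\,I(|d|\le\delta)\bigr]
\le\sum_{k\ge1}(k+1)\,\tau K^{k+1}\delta^k
=\tau K\bigl\{(1-K\delta)^{-2}-1\bigr\}, \label{key}
\end{equation}
where $I(\cdot)$ denotes an indicator. The right side tends to $0$ with
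$\delta$, and $P(|d|>\delta)\to0$ for each fixed $\delta$. Markov's
inequality therefore gives $S_n-M_{n,0}=o_p(1)$.

Finally, $u_tZ_t$ is a fixed function of $(X_t,\ldots,X_{t-p})$, so it
is stationary and ergodic. Billingsley's theorem gives
$M_{n,0}\stackrel{d}{\to}\mathcal N(0,\tau^2\Gamma(\theta_0))$, and
(\ref{clt}) follows by Slutsky's theorem. \hfill$\square$\\

\noindent{\sc Proof of Corollary 1.} In case (a), take
$\theta_*=(1,0,\ldots,0)^T$. The vector
$V_t=Y_{t-1}/\sigma_t^2(\theta_*)$ is square integrable in case (a) and
bounded in case (b). It is a positive multiple of $Z_t$, so
$E(V_tV_t^T)$ is positive definite by Lemma~1. Since
$E(u_tV_tV_t^T)=0$, the ergodic theorem yields
\[
T_n(\theta_*)-\theta_0=
\biggl(\frac1n\sum_{t=1}^nV_tV_t^T\biggr)^{-1}
\biggl(\frac1n\sum_{t=1}^nu_tV_tV_t^T\biggr)\theta_0
\stackrel{a.s.}{\longrightarrow}0,
\]
and Theorem~1 applies. \hfill$\square$\\

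\noindent\textbf{4. References}
\begin{itemize}
\item[] Aknouche, A. (2012). Multistage weighted least squares
estimation of ARCH processes in the stable and unstable cases.
{\it Stat. Inference Stoch. Process.} 15, 241--256.
\item[] Aknouche, A. and Francq, C. (2023). Two-stage weighted least
squares estimator of the conditional mean of observation-driven time
series models. {\it J. Econometrics} 237, 105174.
\item[] Andrews, D. W. K. (1991). An empirical process central limit
theorem for dependent non-identically distributed random variables.
{\it J. Multivariate Anal.} 38, 187--203.
\item[] Armillotta, M. (2023). Two-stage weighted least squares
estimator of multivariate non-negative observation-driven models.
arXiv:2310.13487.
\item[] Billingsley, P. (1961). The Lindeberg--L\'evy theorem for
martingales. {\it Proc. Amer. Math. Soc.} 12, 788--792.
\item[] Bose, A. and Mukherjee, K. (2003). Estimating the ARCH
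parameters by solving linear equations. {\it J. Time Ser. Anal.} 24,
127--136.
\item[] Chandra, S. A. (2008). Efficiency and influence function of
estimators for ARCH models. arXiv:0812.0837.
\item[] Engle, R. F. (1982). Autoregressive conditional
heteroscedasticity with estimates of the variance of United Kingdom
inflation. {\it Econometrica} 50, 987--1007.
\item[] Francq, C. and Zako\"{\i}an, J.-M. (2004). Maximum likelihood
estimation of pure GARCH and ARMA-GARCH processes. {\it Bernoulli} 10,
605--637.
\item[] Francq, C. and Zako\"{\i}an, J.-M. (2010). {\it GARCH Models:
Structure, Statistical Inference and Financial Applications}.
Chichester: Wiley.
\item[] Fryzlewicz, P., Sapatinas, T. and Subba Rao, S. (2008).
Normalized least-squares estimation in time-varying ARCH models.
{\it Ann. Statist.} 36, 742--786.
\item[] Godambe, V. P. (1985). The foundations of finite sample
estimation in stochastic processes. {\it Biometrika} 72, 419--428.
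\item[] Horv\'ath, L. and Liese, F. (2004). $L_p$-estimators in ARCH
models. {\it J. Statist. Plann. Inference} 119, 277--309.
\item[] Weiss, A. A. (1986). Asymptotic theory for ARCH models:
estimation and testing. {\it Econometric Theory} 2, 107--131.
\end{itemize}

\end{document}
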